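# Optimal Subsampling for Softmax Regression with Two Factors: The Worst-Case Error Is Polynomial for Two Categories and Exponential for Three

Claude

*Autonomous unpublished manuscript*

**Abstract** Yao and Wang (2019) extended optimal subsampling from logistic regression to softmax regression. This paper shows that the worst-case accuracy does not extend with it. We consider a correctly specified model with $K+1$ response categories and two additive factors of $m$ levels each, so the covariate dimension is $d=2m-1$. For $K=1$, the worst-case asymptotic mean squared error of an A-optimal subsample of size $n$ is exactly $4(\sum_{r=1}^d\sqrt r)^2/n$, which is of order $d^3/n$. For $2\le K\le m$ and large $m$, it is $2^{\Theta(Kd)}/n$, even with balanced factors and coefficients of polynomial size. We then allow any estimator and any adaptive, multi-pass accept–reject rule that learns about discarded responses only through their rejection. For a fixed sampling fraction below a constant times $m^{-3}$, the same two orders are minimax for approximating the full-data estimator.

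**Keywords** Categorical covariates · Minimax lower bound · Optimality criterion · Softmax regression · Subsampling

## 1 Introduction

A well-chosen subsample of a massive dataset can be far more accurate than a uniform one. The gain is largest when the information sits in a small part of the data, because a rule that looks at the responses can find that part. It is natural to ask whether such rules can always compensate for an unfavorable regression parameter.

For logistic regression, Fithian and Hastie (2014) proposed local case-control sampling, and Wang et al (2018) derived A- and L-optimal subsampling probabilities. Yao and Wang (2019) obtained the optimal probabilities for softmax regression, and asked whether the more efficient unweighted estimator of Wang (2019) has a multi-category version. Han et al (2020) and Wang and Kim (2022) studied estimators based on the sampled conditional likelihood, and the latter paper proved efficiency within a class of estimators for a given sampling rule. Poisson subsampling for multinomial models was developed by Yao et al (2023) and Ye et al (2025). Dong et al (2026) showed that suitable probabilities adapt to rare binary features. These studies do not determine how large the optimized variance can be.

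The lower bounds that we know of concern binary responses and different tasks. Munteanu et al (2018) considered coresets that approximate the logistic loss at every parameter value for adversarial data. Fu and Ning (2026) gave a local minimax bound for imbalanced data when the rule cannot look at unobserved labels.

We study the problem of Yao and Wang (2019) for two crossed factors with additive effects, such as users and items. With two response categories, A-optimal subsampling has error $O(d^3/n)$ whatever the coefficients and the frequencies of the levels, and we find the exact worst case. With three categories the worst-case error is exponential in $d$. More generally, it is exponential in the number $Kd$ of parameters when $2\le K\le m$. At small sampling fractions, no accept–reject rule and no estimator removes this growth. Within that class, the worst case of Yao and Wang's method can be improved by at most a constant factor for $K=1$, and by at most a constant factor in the exponent for $2\le K\le m$.

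Two lines of work outside subsampling underlie the proofs. The upper bounds use the boundedness of weighted least squares over all weights (Stewart, 1989; Ben-Tal and Teboulle, 1990), with its known polynomial form for networks (Vavasis, 1994). The difference between two and three layers is also familiar. De Loera and Onn (2006) proved that three-way transportation polytopes with three layers are universal. Berstein and Onn (2009) and Kudo and Takemura (2012) gave exponential lower bounds on the associated Graver complexity. Kyng and Zhang (2017) encoded general linear systems in two-commodity Laplacians, which have the form of our three-category information matrix with freely chosen weights. Our weights are not free: they must come from the softmax model being estimated, with balanced covariates and coefficients of polynomial size. Meeting this requirement while reaching the exponent $Kd$ is the main step of this paper.

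Section 2 gives the setup and the main results, Section 3 constructs the hard instance, and Section 4 concludes. All proofs are in the appendix.

## 2 Model setup and worst-case error

The response $y\in\{0,\dots,K\}$ follows the model

$$
\mathbb P(y=k\mid \mathbf x)=p_k(\mathbf x,\boldsymbol\beta)=\frac{e^{\mathbf x^{\rm T}\boldsymbol\beta_k}}{\sum_{l=0}^K e^{\mathbf x^{\rm T}\boldsymbol\beta_l}},\tag{1}
$$

with $\boldsymbol\beta_0=\mathbf 0$ and $\boldsymbol\beta=(\boldsymbol\beta_1^{\rm T},\dots,\boldsymbol\beta_K^{\rm T})^{\rm T}\in\mathbb R^{Kd}$. The following assumption is in force throughout.

**Assumption 1** *The data $(\mathbf x_i,y_i)$, $i=1,\dots,N$, are i.i.d. and follow (1). The covariate records a cell $(u,v)\in\{1,\dots,m\}^2$, $m\ge2$, which occurs with probability $w_{uv}>0$. It is coded by the indicators of $u=1,\dots,m$ and $v=2,\dots,m$, so that $d=2m-1$ and*

$$
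\mathbf x_{uv}^{\rm T}\boldsymbol\beta_k=a_{uk}+b_{vk},\qquad a_{u0}=b_{v0}=b_{1k}=0 .
$$

The layout is *balanced* if every $w_{uv}$ equals $m^{-2}$. Let $\mathbf e_1,\dots,\mathbf e_K$ be the unit vectors of $\mathbb R^K$ and let $\mathbf e_0=\mathbf 0$. The residual and the information matrix are

$$
\mathbf s=\mathbf e_y-\sum_k p_k\mathbf e_k,\qquad \mathbf M=\mathbb E\{(\mathbf s\otimes\mathbf x)(\mathbf s\otimes\mathbf x)^{\rm T}\}.
$$

Let $\hat{\boldsymbol\beta}_{\rm full}$ be the full-data maximum likelihood estimator (MLE). Write $\mathbf s_i$ and $\mathbf M_N$ for the residuals and the average observed information at $\hat{\boldsymbol\beta}_{\rm full}$. An estimator is defined arbitrarily when the maximizer defining it does not exist.

Suppose that $n$ observations are drawn with replacement with probabilities $\pi_i$, and that the likelihood weighted by $1/\pi_i$ is maximized. Under moment conditions, Theorem 1 of Yao and Wang (2019) says that, given the data, this estimator is asymptotically normal around $\hat{\boldsymbol\beta}_{\rm full}$ with covariance $\mathbf V_N/n$, where

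$$
\mathbf V_N=\mathbf M_N^{-1}\Big\{\sum_{i=1}^N\frac{(\mathbf s_i\otimes\mathbf x_i)(\mathbf s_i\otimes\mathbf x_i)^{\rm T}}{N^2\pi_i}\Big\}\mathbf M_N^{-1}.
$$

Their A-optimal probabilities $\pi_i\propto\|\mathbf M_N^{-1}(\mathbf s_i\otimes\mathbf x_i)\|$ minimize ${\rm tr}(\mathbf V_N)$, and the minimum is $\{N^{-1}\sum_i\|\mathbf M_N^{-1}(\mathbf s_i\otimes\mathbf x_i)\|\}^2$. Since $(\mathbf x,y)$ takes finitely many values, these probabilities satisfy the moment conditions, and the minimum converges almost surely to

$$
R(w,\boldsymbol\beta)=\big\{\mathbb E\|\mathbf M^{-1}(\mathbf s\otimes\mathbf x)\|\big\}^2 .\tag{2}
$$

Thus $R/n$ is the optimal asymptotic mean squared error. Put $R^*(m,K)=\sup_{w,\boldsymbol\beta}R(w,\boldsymbol\beta)$. For uniform subsampling the analogue of (2) is ${\rm tr}(\mathbf M^{-1})$, whose supremum is infinite. The first theorem shows that optimal subsampling has a finite worst case.

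**Theorem 1** *For every $K\ge1$, $R^*(m,K)\le (Kd)^3\,4^{Kd}$. For $K=1$,*

$$
R^*(m,1)=4\Big(\sum_{r=1}^d\sqrt r\Big)^2\sim\frac{16}{9}d^3,
$$

*and the supremum over balanced layouts has the same value.*

The exponential growth in Theorem 1 occurs as soon as $K\ge2$. Fix integers $G,T\ge1$ with

$$
3G\le K+1,\qquad 15T+26G\le m,\tag{3}
$$

and put $D=2^{GT}$ and $\lambda_0=20+\log(Km^2D^2)$. Below, $C$ denotes an absolute constant.

**Theorem 2** *Under (3), there are integer vectors $\boldsymbol\beta^\circ$ and $\mathbf c$, with $\|\boldsymbol\beta^\circ\|_\infty\le Cm^3$ and $\|\mathbf c\|^2\le12$, such that the following holds. In the balanced layout with $\boldsymbol\beta=\lambda\boldsymbol\beta^\circ$ and $\lambda\ge\lambda_0$,*

$$
\mathbf c^{\rm T}\mathbf M^{-1}\mathbf c\le(400mD)^2,\tag{4}
$$

$$
\liminf_{N\to\infty}\ \inf_{\pi}\ \mathbf c^{\rm T}\mathbf V_N\mathbf c\ge D^2\ \text{ almost surely},\qquad R(w,\boldsymbol\beta)\ge D^2/12 .\tag{5}
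$$

The quantity $\mathbf c^{\rm T}\boldsymbol\beta$ is a difference of two log odds ratios. For three categories and $m\ge41$, the choice $G=1$ gives $R^*(m,2)\ge4^{\lfloor(m-26)/15\rfloor}/12$.

For $2\le K\le m$ and $m\ge52$, take $T=\lfloor m/30\rfloor\ge m/60$ and $G=\min\{\lfloor (K+1)/3\rfloor,\lfloor m/52\rfloor\}\ge K/104$. Then (3) holds and

$$
D^2\ge2^{Kd/6240}.\tag{6}
$$

Hence $\log R^*(m,K)$ is of exact order $Kd$ in this range when $m$ is large. We have not optimized the constants.

*Remark 1* The second factor is essential. With one factor of $m$ levels, the nonzero block of $\mathbf M^{-1}(\mathbf s\otimes\mathbf x)$ at level $u$ is $\mathbf e_k/(w_up_k)$ for $y=k\ge1$, and $-\mathbf 1/(w_up_0)$ for $y=0$. So $R=m^2(K+\sqrt K)^2$ for all parameters.

*Remark 2* The coefficients $\lambda_0\boldsymbol\beta^\circ$ are polynomial in $K$ and $m$, but some conditional probabilities are exponentially small. This is necessary in a balanced layout, because $R\le{\rm tr}(\mathbf M^{-1})\le Kp_{\min}^{-2}\,{\rm tr}\{(\mathbb E\mathbf x\mathbf x^{\rm T})^{-1}\}$, where $p_{\min}$ is the smallest probability in (1). Small probabilities alone do not explain the lower bound, since Theorem 1 allows them for $K=1$.

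Theorem 2 allows the probabilities to depend on the data in any way, but it fixes the estimator. We now let the estimator vary too.

A *sequential procedure with budget $n$* knows all $N$ covariates and may use independent randomness. At each step it uses these and its past record to choose an observation $i$ not yet kept, together with numbers $\alpha(0),\dots,\alpha(K)\in[0,1]$. The observation is kept with probability $\alpha(y_i)$. The record receives $y_i$ if the observation is kept, and a blank otherwise. A rejected observation may be visited again any number of times. Under every parameter value, the procedure stops almost surely and keeps at most $n$ observations in expectation. Its output $\hat{\boldsymbol\beta}$ is any function of the covariates, the randomness and the record.

This class contains label-dependent Poisson rules such as local case-control and local uncertainty sampling, with any number of pilot stages and any estimator. By rejection sampling, it also contains sampling with replacement proportional to a pilot-estimated function of $(\mathbf x_i,y_i)$.

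**Theorem 3** *Assume (3) and a balanced layout, and take $\boldsymbol\beta^\circ$ and $\mathbf c$ from Theorem 2. There is a vector $\boldsymbol\delta$ with the following property. Let $1\le n\le N$, $\lambda\ge\lambda_0+\log(N/n)$ and $\tau=\min\{1/(96D),1/(100\sqrt n)\}$. Then every sequential procedure with budget $n$ satisfies*

$$
\max_{\boldsymbol\beta\in\{\lambda\boldsymbol\beta^\circ,\ \lambda\boldsymbol\beta^\circ+\tau\boldsymbol\delta\}}
\mathbb P_{\boldsymbol\beta}\Big\{|\mathbf c^{\rm T}(\hat{\boldsymbol\beta}-\boldsymbol\beta)|\ge\frac1{200}\min\Big(1,\frac D{\sqrt n}\Big)\Big\}\ge0.45 .
$$

The loss in Theorem 3 is caused by subsampling. By (4), the asymptotic standard deviation of $\mathbf c^{\rm T}\hat{\boldsymbol\beta}_{\rm full}$ is at most $400mD/\sqrt N$. This is negligible against $D/\sqrt n$ when $n/N\ll m^{-2}$.

To state the comparison as a minimax result, fix $\rho\in(0,1]$ and put $n=\lceil\rho N\rceil$. Let $Q(m,K,\rho)$ be the infimum of the numbers $Q$ for which some sequence of sequential procedures with budget $n$ satisfies

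$$
\limsup_{N\to\infty}\mathbb P_{w,\boldsymbol\beta_N}\big(n\|\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_{\rm full}\|^2>Q\big)\le\frac13
$$

for every $w$ and every convergent sequence of parameters $\boldsymbol\beta_N$.

**Theorem 4** *There are absolute constants $\kappa>0$ and $m_0$ such that, for $m\ge m_0$ and $0<\rho\le\kappa m^{-3}$,*

$$
\kappa d^3\le Q(m,1,\rho)\le24d^3,
$$

$$
2^{\kappa Kd}\le Q(m,K,\rho)\le6(Kd)^3\,4^{Kd}\qquad(2\le K\le m).
$$

The upper bounds are achieved by Algorithm 1, a standard Poisson form of two-stage A-optimal subsampling (cf. Yao et al, 2023).

---

**Algorithm 1** Two-stage sequential procedure

(1) Keep the first $\lfloor\sqrt n\rfloor$ observations. Add one to each count in their $m\times m\times(K+1)$ table, and estimate $w$ and $\boldsymbol\beta$ from it by maximum likelihood. Compute plug-in estimates $\tilde f$ of $f(\mathbf x,y)=\|\mathbf M^{-1}(\mathbf s\otimes\mathbf x)\|$ and $\tilde R$ of $R$.

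(2) Keep each later observation with probability $\tilde\alpha=\min\{1,\rho\tilde f/(2\tilde R^{1/2})\}$, stopping if $n$ have been kept in total. Maximize the likelihood with weight one on the first stage and weight $1/\tilde\alpha$ on the second.

---

*Remark 3* Theorems 3 and 4 do not cover procedures that also use exact sums over discarded responses. Examples are the category totals and normalizing sums in the two-stage algorithm of Yao and Wang (2019). Some such restriction is needed in any lower bound, because free access to all responses allows $\hat{\boldsymbol\beta}_{\rm full}$ to be computed. In the present design a tabulation would suffice. Theorem 2 puts no such restriction on $\pi$.

## 3 Construction of the hard instance

Call the levels of the first factor *rows* and those of the second *columns*. We describe parameters by arrays $(a_{uk})$ and $(b_{vk})$ without identifiability constraints. The constrained coefficients are

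$$
a_{uk}-a_{u0}+b_{1k}-b_{10}\quad\text{and}\quad b_{vk}-b_{v0}-b_{1k}+b_{10}.
$$

This linear change preserves integrality and all log odds, and increases the largest absolute entry by a factor of at most four.

A category is *top* in a cell if it maximizes $\mathbf x_{uv}^{\rm T}\boldsymbol\beta_k^\circ$. A cell with two top categories $k>l$ is a *tie*, with *tie vector* $\mathbf z=(\mathbf e_k-\mathbf e_l)\otimes\mathbf x_{uv}$. At $\lambda\boldsymbol\beta^\circ$ with $\lambda$ large, nearly all information comes from ties. Within a group of three categories, we represent rows by points in the plane and columns by lines in three directions, so that ties are incidences. The incidences form a chain that doubles an error $T$ times. We then join $G$ such chains that share the same rows and columns.

**Points and lines.** Label $3G$ of the categories as $(g,k)$, with group $g\in\{0,\dots,G-1\}$ and $k\in\{0,1,2\}$. Each group has its own configuration in the $(X,Y)$ plane. It contains the vertical lines $X=t$ for $t=0,\dots,3T+2$. The three with $\lfloor t/3\rfloor=j$ form *triple* $j$.

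It also contains parallelograms $r=0,\dots,3T$. Parallelogram $r$ has *stage* $\lceil r/3\rceil$, and a center $t$ and half-width $h$ given as follows, where $j=1,\dots,T$.

| $r$ | $t$ | $h$ |
|---|---|---|
| $0$ | $1$ | $1$ |
| $3j-2$ | $3j-1$ for even $g$; $3j$ for odd $g$ | $1$ |
| $3j-1$ | $3j-1$ | $2$ |
| $3j$ | $3j$ | $2$ |

Its vertices are

$$
P_1=(t-h,6r),\quad P_2=(t,6r+h),\quad P_3=(t,6r),\quad P_4=(t+h,6r+h).
$$

We add its four side lines to the configuration. These are the horizontal lines $P_1P_3$ and $P_2P_4$, and the diagonal lines $P_1P_2$ and $P_3P_4$ of slope one. This is the classical way of encoding a midpoint by parallel lines. For $g\ge1$ we delete the vertices of parallelogram $0$ but keep its lines. Finally, $O=(-1,-4)$ serves as an idle point.

**Columns.** Use one column for each of the $15T+7$ lines, with corresponding lines of all groups sharing a column. The vertical line $X=t$ has *position* $\sigma_v=3\lfloor t/3\rfloor$. The side lines of a stage-$j$ parallelogram have position $\sigma_v=3j-1$. Each remaining column has position $-1$ and represents the line $X=-2$ in every group.

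Put $S=25T$. The line of column $v$ in group $g$ is coded by a vector $\boldsymbol\gamma_{vg}$.

| Line | $\boldsymbol\gamma_{vg}$ | $(0,X,Y)+\boldsymbol\gamma_{vg}$ |
|---|---|---|
| $X=\ell$ | $(0,-\ell,-S)$ | $(0,\ X-\ell,\ Y-S)$ |
| $Y=\ell$ | $(0,-S,-\ell)$ | $(0,\ X-S,\ Y-\ell)$ |
| $Y-X=\ell$ | $(-S,0,-\ell)$ | $(-S,\ X,\ Y-\ell)$ |

Set

$$
(b_{v,(g,k)})_{k=0,1,2}=-10Sg\sigma_v\,(1,1,1)+\boldsymbol\gamma_{vg}.\tag{7}
$$

**Ordinary rows.** Take blocks $J=0,\dots,T+2G-2$ of twelve rows each. In group $g$, assign the at most twelve vertices of stage $j$ to distinct rows of block $J=j+2g$. Assign $O$ to all other ordinary rows. If row $u$ of block $J$ has the point $(X,Y)$ in group $g$, set

$$
(a_{u,(g,k)})_{k=0,1,2}=5Sg(6J-3-6g)\,(1,1,1)+(0,X,Y).\tag{8}
$$

**Link rows.** Let $j_g=T$ for even $g$ and $j_g=0$ for odd $g$. For each $g\le G-2$ and $k\in\{0,1\}$, take one more row, with

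$$
a_{u,(g,k)}=0,\qquad a_{u,(g+1,k)}=30Sj_g.\tag{9}
$$

This uses $12T+26G-14\le m$ rows. Add the remaining rows to block $0$, with the point $O$ in every group.

Let $A$ be the largest absolute entry specified so far. Set all unspecified entries of $b$ to $0$, and all unspecified entries of $a$ to $-3A-1$. These arrays define $\boldsymbol\beta^\circ$.

**Lemma 1** *Under (3), the following statements hold.*

*(i) $\boldsymbol\beta^\circ$ is an integer vector with $\|\boldsymbol\beta^\circ\|_\infty\le Cm^3$, and each cell has at most two top categories.*

*(ii) There is an integer vector $\mathbf c$ with $\|\mathbf c\|^2\le12$ and $\mathbf c=\sum_{\mathbf z}\nu_{\mathbf z}\mathbf z$, where the sum is over tie vectors and $\sum|\nu_{\mathbf z}|\le100D$.*

*(iii) For this $\mathbf c$, there is a vector $\boldsymbol\delta$ with $\mathbf c^{\rm T}\boldsymbol\delta=D$, with $|\mathbf z^{\rm T}\boldsymbol\delta|\le1$ for every tie vector, and with $|\mathbf x_{uv}^{\rm T}(\boldsymbol\delta_k-\boldsymbol\delta_l)|\le24D$ for all $u,v,k,l$.*

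## 4 Summary and future work

For two additive factors, we have found the exact worst case of A-optimal subsampling with a binary response, and the order of its logarithm for $2\le K\le m$. At small sampling fractions, the same orders hold for the best sequential procedure. An unweighted or conditional likelihood estimator can improve on the weighted one for a given distribution, but it cannot restore the polynomial guarantee of logistic regression.

Two questions remain. 1) We have not determined the constant in the exponent, or the order of the exponent when $K$ is much larger than $m$. 2) The hard parameter is highly structured. It would be useful to know whether $R$ is typically polynomial when the coefficients are random and of the same magnitude.

## Appendix: Proofs

We use two facts repeatedly. First, index by $e$ the quadruples $(u,v,k,l)$ with $k>l$. Put $\mathbf z_e=(\mathbf e_k-\mathbf e_l)\otimes\mathbf x_{uv}$ and $\omega_e=w_{uv}p_kp_l$. The covariance of $\mathbf e_y$ given $\mathbf x$ is $\sum_{k>l}p_kp_l(\mathbf e_k-\mathbf e_l)(\mathbf e_k-\mathbf e_l)^{\rm T}$, so

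$$
\mathbf M=\sum_e\omega_e\mathbf z_e\mathbf z_e^{\rm T}.\tag{10}
$$

Second, for a table $\mu(\mathbf x,k)$ with positive entries, the function $\sum\mu(\mathbf x,k)\log p_k(\mathbf x,\cdot)$ is strictly concave and tends to $-\infty$ at infinity. Let $\Phi(\mu)$ be its maximizer. By the implicit function theorem, $\Phi$ is smooth. At the true cell probabilities it equals $\boldsymbol\beta$, and

$$
\partial\Phi/\partial\mu(\mathbf x,y)=\mathbf M^{-1}(\mathbf s\otimes\mathbf x).\tag{11}
$$

Hence $\hat{\boldsymbol\beta}_{\rm full}$ is strongly consistent. Along any sequence $\boldsymbol\beta_N\to\boldsymbol\beta$, the multinomial central limit theorem also gives

$$
\sqrt N(\hat{\boldsymbol\beta}_{\rm full}-\boldsymbol\beta_N)\to\mathbb N(\mathbf 0,\mathbf M^{-1})\quad\text{in distribution}.\tag{12}
$$

*Proof* (**Theorem 1**) Let $q=Kd$, let $\mathbf Z$ have rows $\mathbf z_e^{\rm T}$, and let $\boldsymbol\Omega={\rm diag}(\omega_e)$. The matrix $\mathbf F=\mathbf M^{-1}\mathbf Z^{\rm T}\boldsymbol\Omega$ has columns $\mathbf F_e=\omega_e\mathbf M^{-1}\mathbf z_e$. Since $\mathbf s=\sum_lp_l(\mathbf e_y-\mathbf e_l)$, the triangle inequality gives

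$$
\sqrt R\le2\sum_e\|\mathbf F_e\|,\quad\text{with equality if }K=1.\tag{13}
$$

Let $B$ range over the sets of $q$ rows for which $\mathbf Z_B$ is nonsingular. Let $\mathbf F^B$ be $\mathbf Z_B^{-1}$ padded with zero columns. Cramer's rule and the Cauchy–Binet formula give the identity of Ben-Tal and Teboulle (1990):

$$
\mathbf F=\sum_B\vartheta_B\mathbf F^B,\qquad
\vartheta_B=\frac{(\det\mathbf Z_B)^2\prod_{e\in B}\omega_e}{\det\mathbf M},\qquad\sum_B\vartheta_B=1.\tag{14}
$$

Thus $\sqrt R\le2\max_B\sum_e\|\mathbf F_e^B\|$.

The rows of $\mathbf Z$ are integer vectors of norm at most $2$. By Hadamard's inequality, the entries of $\mathbf Z_B^{-1}$ are at most $2^{q-1}$ in absolute value. Hence $\sqrt R\le q^{3/2}2^q$, which is the first claim.

For $K=1$, the sets $B$ are the spanning trees of the complete bipartite graph on rows and columns, and $|\det\mathbf Z_B|=1$. Root the tree at column $1$. Each coefficient is the alternating sum of the logits on its path to the root. Therefore $\|\mathbf F_e^B\|^2$ is the number of vertices below the edge $e$.

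List the $d$ non-root vertices so that each follows all its descendants. The subtree of the $r$th vertex has at most $r$ vertices, so

$$
\sum_e\|\mathbf F^B_e\|\le\sum_{r=1}^d\sqrt r .
$$

Equality holds when the tree is a path starting at the root.

For sharpness, take the balanced layout with

$$
a_{u1}=\lambda(2u-1),\qquad b_{v1}=-\lambda(2v-2).\tag{15}
$$

The logit is $\pm\lambda$ when $v\in\{u,u+1\}$, and at least $3\lambda$ in absolute value otherwise. The cells with logit $\pm\lambda$ form a spanning path starting at the root. Its weight $\vartheta_B$ tends to one as $\lambda\to\infty$, so (13) and (14) give the stated supremum. ∎

*Proof* (**Lemma 1**) *Part (i).* All array entries are integers of size $O(TG(T+G))=O(m^3)$. A category with an unspecified entry $a_{uk}$ has logit at most $-2A-1$, so it is never top in row $u$. We now list all ties.

The horizontal lines of parallelogram $r$ have levels $6r$ and $6r+h$. Its diagonal lines have levels $6r-t$ and $6r-t+h$, which lie in $[5r-2,5r+2]$ because $0\le t-r\le2$. Hence all side lines within a group are distinct. Each vertex therefore lies on exactly three lines, namely its vertical line and its two side lines. The point $O$ lies on none.

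All coordinates and levels are smaller than $S$ in absolute value. In the table of line vectors, the entry of $(0,X,Y)+\boldsymbol\gamma_{vg}$ involving $S$ is thus never maximal. The other two entries are equal exactly when the point lies on the line.

Consider an ordinary row of block $J$ and a column of position $\sigma$. By (7) and (8), the logits of group $g$ lie within $2S$ of $5S\,\Gamma(g)$, where

$$
\Gamma(g)=g(6J-2\sigma-3-6g),\qquad \Gamma(g+1)-\Gamma(g)=6(J-2g)-2\sigma-9 .
$$

These increments are odd and decreasing. So $\Gamma$ has a unique maximizer on $\{0,\dots,G-1\}$, and since $5S>4S$, all top categories belong to that group.

Suppose that, in group $g$, the row carries a vertex of stage $j=J-2g$ and the column carries a line through it. Then $3j-3\le\sigma\le3j$. This gives $\Gamma(g+1)-\Gamma(g)\le-3$ and $\Gamma(g)-\Gamma(g-1)\ge3$, so $g$ is the maximizer. Thus the ties in ordinary rows are exactly the vertex–line incidences of the $G$ configurations.

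In the link row (9), only $(g,k)$ and $(g+1,k)$ can be top. Their logits differ by $10S(3j_g-\sigma_v)$ plus a term of absolute value at most $2S$. That term vanishes for vertical lines. The ties in this row are therefore exactly the three columns of triple $j_g$. This proves (i).

*Part (ii).* Take arbitrary arrays $(a,b)$ and a group $g$. For a row, put

$$
X=a_{u,(g,1)}-a_{u,(g,0)},\qquad Y=a_{u,(g,2)}-a_{u,(g,0)} .
$$

For a vertical, horizontal or diagonal column, respectively, put

$$
\xi=b_{v,(g,0)}-b_{v,(g,1)},\qquad\eta=b_{v,(g,0)}-b_{v,(g,2)},\qquad\zeta=b_{v,(g,1)}-b_{v,(g,2)} .
$$

Up to sign, the three tie log odds at a vertex are

$$
X-\xi,\qquad Y-\eta,\qquad Y-X-\zeta.\tag{16}
$$

Subtracting the first and third from the second gives $\xi+\zeta-\eta$. Sum this over $P_1,P_2,P_3,P_4$ with signs $+,-,-,+$. The side lines cancel, leaving

$$
\nabla_g(t,h):=\xi_{g,t-h}-2\xi_{g,t}+\xi_{g,t+h},
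$$

where $\xi_{g,t}$ belongs to the vertical line numbered $t$.

Say that a linear functional has *cost* at most $L$ if it is a combination of tie log odds whose absolute coefficients sum to at most $L$. We have shown that $\nabla_g(t,h)$ has cost at most $12$ for each parallelogram whose vertices are present.

Put $E_{g,j}=\nabla_g(3j+1,1)$, the second difference on triple $j$. From $\nabla_g(t,2)=\nabla_g(t-1,1)+2\nabla_g(t,1)+\nabla_g(t+1,1)$ we obtain

$$
\begin{aligned}
E_{g,j}-2E_{g,j-1}&=\nabla_g(3j,2)-2\nabla_g(3j-1,2)+3\nabla_g(3j-1,1),\\
E_{g,j-1}-2E_{g,j}&=\nabla_g(3j-1,2)-2\nabla_g(3j,2)+3\nabla_g(3j,1).
\end{aligned}
$$

The first expression has cost at most $72$ for even $g$, and the second has cost at most $72$ for odd $g$.

At a column $t$ of triple $j_g$, consider the log odds of $(g+1,k)$ against $(g,k)$ in the two link rows $k=0,1$. Their difference is $\xi_{g+1,t}-\xi_{g,t}$ plus a term free of $t$. Taking second differences shows that $E_{g+1,j_g}-E_{g,j_g}$ has cost at most $8$.

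Now traverse the triples from $0$ to $T$ in group $0$, from $T$ to $0$ in group $1$, and so on. This takes $GT$ steps. The initial functional $E_{0,0}$ has cost at most $12$, by parallelogram $0$. One step, preceded by at most one link, changes a cost $L$ into at most $2(L+8)+72$. Hence $L+88$ at most doubles, and the final functional

$$
\mathbf c^{\rm T}\boldsymbol\beta:=E_{G-1,\,j_{G-1}}
$$

has cost at most $100D$. It involves six entries of $b$, with coefficients $\pm(1,-2,1)$, so $\|\mathbf c\|^2\le12$.

*Part (iii).* We choose the $\xi_{g,t}$ along the same traversal, starting with $(0,0,1)$ on triple $0$ of group $0$. At a change of group, we copy the three values on triple $j_g$. Write the current triple, in the direction of travel, as $(\xi-2\iota+E,\ \xi-\iota,\ \xi)$, and let the next one be

$$
(\xi+\iota,\ \ \xi+2\iota-E,\ \ \xi+3\iota).
$$

Substitution shows that $\nabla_g(t,h)=0$ for the three parallelograms of this stage. The new triple has increments $\iota-E$ and $\iota+E$, and second difference $2E$. By induction, after $i$ steps the second difference is $2^i$, the increments are at most $2^i$ in absolute value, and the values are at most $3\cdot2^i$ in absolute value. Reversing direction preserves these facts.

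For each parallelogram, set

$$
\eta_{P_1P_3}=0,\quad\eta_{P_2P_4}=\xi_{g,t}-\xi_{g,t-h},\quad\zeta_{P_1P_2}=-\xi_{g,t-h},\quad\zeta_{P_3P_4}=-\xi_{g,t}.
$$

At each vertex, let $X$ be the $\xi$ of its vertical line and $Y$ the $\eta$ of its horizontal line.

Define the arrays of $\boldsymbol\delta$ in group $g$ as $(0,X,Y)$ on rows carrying a vertex. On the vertical, horizontal and diagonal columns of the configuration, define them as $(0,-\xi,0)$, $(0,0,-\eta)$ and $(0,0,-\zeta)$, respectively. All other entries are zero.

Every log odds in (16) now vanishes, except the third at $P_4$, which is $-\nabla_g(t,h)$. This equals $-1$ for parallelogram $0$ of group $0$, and zero for every other parallelogram with vertices. The tie log odds in link rows vanish because the values were copied. All entries are at most $6D$ in absolute value, so all log odds are at most $24D$ in absolute value. Finally, $\mathbf c^{\rm T}\boldsymbol\delta=2^{GT}=D$. ∎

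*Proof* (**Theorem 2**) Take the vectors of Lemma 1. Since $\boldsymbol\beta^\circ$ is integral, the categories that are not top in a cell have total probability at most

$$
\varepsilon:=Ke^{-\lambda}\le e^{-20}(mD)^{-2}.
$$

Both top categories of a tie therefore have probability at least $1/4$. By (10), $\mathbf M\succeq(16m^2)^{-1}\sum_{\mathbf z}\mathbf z\mathbf z^{\rm T}$, with the sum over tie vectors. Lemma 1(ii) then gives, for every vector $\mathbf t$,

$$
|\mathbf c^{\rm T}\mathbf t|\le100D\max_{\mathbf z}|\mathbf z^{\rm T}\mathbf t|\le400mD\,(\mathbf t^{\rm T}\mathbf M\mathbf t)^{1/2}.
$$

Taking $\mathbf t=\mathbf M^{-1}\mathbf c$ proves (4).

Let $\psi=\mathbf c^{\rm T}\mathbf M^{-1}(\mathbf s\otimes\mathbf x)$, so that $\mathbb E(\psi\mid\mathbf x)=0$ and $\mathbb E\psi^2=\mathbf c^{\rm T}\mathbf M^{-1}\mathbf c$. Let $U$ be $\mathbf x^{\rm T}\boldsymbol\delta_y$ minus the average of $\mathbf x^{\rm T}\boldsymbol\delta_k$ over the top categories. By Lemma 1(iii), $|U|\le1/2$ when $y$ is top, and $|U|\le24D$ always. Since $U$ differs from $(\mathbf s\otimes\mathbf x)^{\rm T}\boldsymbol\delta$ by a function of $\mathbf x$,

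$$
D=\mathbf c^{\rm T}\boldsymbol\delta=\mathbb E(\psi U)\le\tfrac12\mathbb E|\psi|+24D(\varepsilon\,\mathbb E\psi^2)^{1/2}\le\tfrac12\mathbb E|\psi|+9600e^{-10}D .
$$

As $9600e^{-10}<1/2$, we get $\mathbb E|\psi|\ge D$. For every $\pi$, the Cauchy–Schwarz inequality gives

$$
\mathbf c^{\rm T}\mathbf V_N\mathbf c\ge\Big\{\frac1N\sum_i|\mathbf c^{\rm T}\mathbf M_N^{-1}(\mathbf s_i\otimes\mathbf x_i)|\Big\}^2 .
$$

The right side tends to $(\mathbb E|\psi|)^2$ almost surely. Also $R\ge(\mathbb E|\psi|)^2/\|\mathbf c\|^2$. This proves (5). ∎

The next lemma bounds what a sequential procedure can learn, including what it learns from rejections.

**Lemma 2** *Let $1\le n\le N$, $\Delta\ge1$ and $\varepsilon\Delta^2\le n/(10N)$. Suppose that each cell has a set of "main" categories with total probability at least $1-\varepsilon$ under $\boldsymbol\beta$. Suppose that $|\mathbf x^{\rm T}(\boldsymbol\delta_k-\boldsymbol\delta_l)|$ is at most $1$ for main $k,l$, and at most $\Delta$ for all $k,l$. Put $\tau=\min\{1/(4\Delta),1/(100\sqrt n)\}$. Then, for any sequential procedure with budget $n$, the laws of the output under $\boldsymbol\beta$ and $\boldsymbol\beta+\tau\boldsymbol\delta$ are within $0.1$ in total variation.*

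*Proof* Let $p_{ik}$ and $p'_{ik}$ be the category probabilities of observation $i$ under the two parameters, and put $r_{ik}=p'_{ik}/p_{ik}-1$. We have

$$
p_{ik}/p'_{ik}=\sum_lp_{il}\exp\{\tau\mathbf x_i^{\rm T}(\boldsymbol\delta_l-\boldsymbol\delta_k)\},
$$

and $|e^z-1|\le1.2|z|$ for $|z|\le1/4$. It follows that

$$
|r_{ik}|\le1.2\tau\Delta\le0.3\ \text{ for all }k,\qquad
|r_{ik}|\le1.3\cdot1.2\,\tau(1+\varepsilon\Delta)\le2\tau\ \text{ for main }k.\tag{17}
$$

Condition on the covariates and the independent randomness, and truncate the procedure after a fixed number of steps. Expectations below are under $\boldsymbol\beta$.

Given all responses, the probability of a particular record has the form $\prod_i\phi_i(y_i)$, where the functions $\phi_i$ depend on the record but not on the parameter. Given the record, the responses are therefore independent, with probabilities $\bar p_{ik}\propto p_{ik}\phi_i(k)$. The likelihood ratio of the record is $\prod_i\Lambda_i$, where

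$$
\Lambda_i=1+\sum_k(\bar p_{ik}-p_{ik})r_{ik},\qquad\mathbb E\Lambda_i=1,\qquad\Lambda_i\ge0.7 .
$$

Here we used $\sum_kp_{ik}r_{ik}=0$. Since $z-\log(1+z)\le z^2$ for $z\ge-1/2$, the Kullback–Leibler divergence satisfies

$$
{\rm KL}=-\sum_i\mathbb E\log\Lambda_i\le\sum_i\mathbb E(\Lambda_i-1)^2.\tag{18}
$$

A visit to observation $i$ changes only the conditional law of $y_i$. Let $\bar\alpha$ be the conditional probability of acceptance at this visit. Acceptance changes the law by at most $1$ in total variation. Rejection changes it by at most $\bar\alpha$, because the old law is a mixture that gives weight $1-\bar\alpha$ to the new one. The expected change is thus at most $2\bar\alpha$. Summing over visits gives

$$
\mathbb E\,{\rm TV}(\bar p_i,p_i)\le2\,\mathbb P(i\text{ is kept}).\tag{19}
$$

Split the sum defining $\Lambda_i-1$ into main and other categories. By (17), the square of the first part is at most $16\tau^2\,{\rm TV}(\bar p_i,p_i)$. The second part is a centered conditional expectation of $r_{iy_i}I(y_i\text{ is not main})$, so its second moment is at most $1.44\,\varepsilon\tau^2\Delta^2$. With (19), this gives

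$$
\mathbb E(\Lambda_i-1)^2\le64\tau^2\,\mathbb P(i\text{ is kept})+3\varepsilon\tau^2\Delta^2 .
$$

Insert this in (18) and average over the covariates and the randomness, whose law is the same under both parameters. We obtain ${\rm KL}\le65\tau^2n\le0.0065$. By Pinsker's inequality, the total variation distance is below $0.1$. The bound does not depend on the truncation, and the procedure stops almost surely under both parameters. It therefore holds for the output. ∎

*Proof* (**Theorem 3**) Apply Lemma 2 with $\boldsymbol\beta=\lambda\boldsymbol\beta^\circ$, the vector $\boldsymbol\delta$ of Lemma 1, and the top categories as the main ones. Take $\Delta=24D$ and $\varepsilon=Ke^{-\lambda}$. Then $\varepsilon\Delta^2\le576e^{-20}n/N$, as required.

The two values of $\mathbf c^{\rm T}\boldsymbol\beta$ differ by $\tau D$. The events that $\mathbf c^{\rm T}\hat{\boldsymbol\beta}$ lies at distance less than $\tau D/2$ from each of them are disjoint. So the two failure probabilities sum to at least $0.9$, which is Le Cam's two-point argument. Finally, $\tau D/2\ge\min(1,D/\sqrt n)/200$. ∎

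*Proof* (**Theorem 4**) *Upper bounds.* Run Algorithm 1 under $\boldsymbol\beta_N\to\boldsymbol\beta$. The pilot estimates are consistent, so $\tilde\alpha$ converges in probability to the strictly positive function $\alpha=\min\{1,\rho f/(2\sqrt R)\}$. Since $\mathbb E\alpha\le\rho/2$, the limit of $n$ kept observations is reached with probability tending to zero, and may be ignored.

The weighted table, divided by $N$, differs from the full table of relative frequencies by

$$
\frac1N\sum_{i>\lfloor\sqrt n\rfloor}\Big\{\frac{I(i\text{ is kept})}{\tilde\alpha(\mathbf x_i,y_i)}-1\Big\}\mathbf 1_{(\mathbf x_i,y_i)},
$$

where $\mathbf 1_{(\mathbf x,y)}$ is the table with a single entry one at $(\mathbf x,y)$. Given the pilot, the summands are i.i.d. and centered. They are bounded by a constant with probability tending to one. Both tables converge to the cell probabilities under $\boldsymbol\beta$.

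By the Lindeberg central limit theorem and (11), $\sqrt n(\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_{\rm full})$ has a centered normal limit. Its covariance has trace

$$
\rho\,\mathbb E\{(\alpha^{-1}-1)f^2\}\le2\sqrt R\ \mathbb Ef=2R .
$$

Markov's inequality gives $Q\le6R^*(m,K)$, and Theorem 1 gives both upper bounds.

*Lower bound for $2\le K\le m$.* Choose $G$ and $T$ as for (6), and put $\lambda=\lambda_0+\log(1/\rho)$. For each $N$, let $\boldsymbol\beta_N$ attain the maximum in Theorem 3. Then $\boldsymbol\beta_N\to\lambda\boldsymbol\beta^\circ$. By (4) and (12),

$$
\limsup_N\mathbb P_{\boldsymbol\beta_N}\Big\{|\mathbf c^{\rm T}(\hat{\boldsymbol\beta}_{\rm full}-\boldsymbol\beta_N)|\ge\frac D{400\sqrt n}\Big\}\le400^4m^2\rho\le0.03
$$

if $\kappa$ is small enough. For all large $N$, Theorem 3 therefore gives $|\mathbf c^{\rm T}(\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_{\rm full})|\ge D/(400\sqrt n)$ with probability at least $0.4$. Hence $Q\ge D^2/(12\cdot400^2)$. By (6), this is at least $2^{\kappa Kd}$ for small $\kappa$ and large $m_0$.

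*Lower bound for $K=1$.* Use the balanced layout and the parameter (15), written as $\boldsymbol\beta=\lambda\boldsymbol\delta$, with $e^{3\lambda}=10d^2/\rho$. Here $\|\boldsymbol\delta\|^2=\sum_{r=1}^dr^2\ge d^3/3$.

Let both categories be main on the spanning path, and only the more probable one elsewhere. Lemma 2 applies with $\Delta=d$ and $\varepsilon=e^{-3\lambda}$. The two-point argument yields a sequence $\boldsymbol\beta_N\to\boldsymbol\beta$ such that, for large $N$,

$$
\mathbb P_{\boldsymbol\beta_N}\big\{\sqrt n\,\|\hat{\boldsymbol\beta}-\boldsymbol\beta_N\|\ge(d^3/3)^{1/2}/200\big\}\ge0.45 .
$$

On the path $B$ we have $\omega_e\ge e^{-\lambda}/(4m^2)$. Keeping only these terms in (10) gives

$$
{\rm tr}(\mathbf M^{-1})\le\sum_{e\in B}\|\mathbf F_e^B\|^2/\omega_e\le4m^2d^2e^\lambda .
$$

Thus $\rho\,{\rm tr}(\mathbf M^{-1})\le9\rho^{2/3}m^2d^3\le9\kappa^{2/3}d^3$. By (12), for small $\kappa$ the event $\sqrt n\,\|\hat{\boldsymbol\beta}_{\rm full}-\boldsymbol\beta_N\|\ge(d^3/3)^{1/2}/400$ has limiting probability at most $0.03$. The triangle inequality gives $Q\ge d^3/(3\cdot400^2)$. ∎
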